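# Optimal Local Rates, Independent of the Dimension, for DFP and BFGS Methods Using Multiple Secant Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnabel [1983] generalized the DFP and BFGS updates to satisfy several secant equations. He proved local q-superlinear convergence when the initial Hessian approximation is accurate and the steps used in each update are uniformly linearly independent. We give a rule for choosing the equations under which neither hypothesis is needed, and we determine the resulting rate.

Suppose that the Hessian is Lipschitz continuous and is positive definite at the minimizer, that the starting point is close to the minimizer, and that the initial approximation is positive definite. Let the singular values of its error be at most $\delta_1\ge\delta_2\ge\cdots$. With one gradient per iteration, the gradient norm reaches $C^m\delta_1\cdots\delta_m$ within $m+O(\ln(m/\delta_m))$ iterations, whenever $\delta_m$ is positive and below a constant. All constants depend on conditioning and smoothness, but not on the dimension.

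If $\delta_j$ tends to zero regularly, for instance like $j^{-\alpha}$ or $\exp(-j^\alpha)$, then the number of evaluations, in the worst case over all dimensions, is asymptotically the least possible for a deterministic first order method, including the leading constant. A variant with resets is optimal within a constant factor for every sequence $\{\delta_j\}$ and every accuracy.

## 1. Introduction

A quasi-Newton method for minimizing $f:R^n\to R$ generates iterates

$$x_{k+1}=x_k+s_k,\qquad s_k=-H_k^{-1}g_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $H_k$ approximates the Hessian $H_*$ at a minimizer $x_*$. The classical updates impose one secant equation, $H_{k+1}s_k=y_k$, with $y_k=g_{k+1}-g_k$. This paper concerns updates that impose several,

$$H_+S=Y,\qquad S,Y\in R^{n\times p},\quad \operatorname{rank}(S)=p .$$

Schnabel [1983] showed that a symmetric positive definite solution exists exactly when $Y^TS$ is symmetric and positive definite. For that case he introduced the generalized BFGS and DFP updates

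$$H_+=H+Y(Y^TS)^{-1}Y^T-HS(S^THS)^{-1}S^TH, \tag{1.2}$$

$$H_+=\big(I-Y(Y^TS)^{-1}S^T\big)H\big(I-S(Y^TS)^{-1}Y^T\big)+Y(Y^TS)^{-1}Y^T. \tag{1.3}$$

His Theorem 3.5 gives local q-superlinear convergence for both. Among its hypotheses are that $H_0$ is close to $H_*$ and that the matrices $S$ have bounded condition numbers. It provides no explicit rate. Superlinear convergence of related block and multisecant methods was later proved by Gao and Goldfarb [2018] and Lee and Sun [2025].

Two kinds of explicit rates are known for secant methods on nonlinear problems. The first kind has the form $(C/k)^{k/2}$. Rodomanov and Nesterov [2021] obtained this for the classical updates with a constant that in general grows with $n$. Jin and Mokhtari [2023] removed the dependence on $n$ when $H_0-H_*$ is small in a Frobenius norm, and Jin, Jiang, and Mokhtari [2024] proved a global version for BFGS with a line search. The second kind consists of orders of convergence that tend to one as $n$ grows. See Brent [1973], Martínez [1978], and, for an update using adjoints, Griewank, Schlenkrich, and Walther [2006]. In Hilbert space, Griewank [1987] proved q-superlinear convergence when the initial error is compact.

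More is known for linear problems. Write $\sigma_j(E)$ for the $j^{\rm th}$ largest singular value of $E$, with $\sigma_j(E)=0$ for $j>n$, and suppose that

$$\sigma_j(H_0-H_*)\le\delta_j,\qquad \delta_1\ge\delta_2\ge\cdots\ge0 . \tag{1.4}$$

Winther [1980] and Moret [1997] estimated the errors of Krylov methods in terms of such quantities. In particular, Moret's estimate has the form $C^m\delta_1\cdots\delta_m$ after $m$ steps. On quadratics, multisecant methods are closely related to Krylov methods; see Scieur, Liu, Pumir, and Boumal [2021]. The natural target for reaching accuracy $\varepsilon$ is therefore

$$m(\varepsilon)=\min\{m:\ \delta_1\cdots\delta_m\le\varepsilon\}$$

evaluations. Applying the linear estimate separately to each step of an inexact Newton method gives instead $m(\varepsilon^{1/2})+m(\varepsilon^{1/4})+\cdots$. For $\delta_j=e^{-j}$ this is about $(1+\sqrt2)\,m(\varepsilon)$.

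We show that the updates (1.2-3) meet the target on nonlinear problems when $\delta_j$ decays regularly, and we find the correct replacement for the target in general. To our knowledge neither result was previously known.

In Section 2 we choose the secant equations by a rule that lets their condition numbers grow without bound. We prove local q-superlinear convergence from any positive definite $H_0$. Section 3.1 proves the central inequality, which says that an iteration must reduce either the gradient or the large singular values of $H_k-H_*$, apart from a few exceptional iterations. Section 3.2 deduces the rate $C^m\delta_1\cdots\delta_m$. Section 3.3 shows that, under the regularity condition (3.6), the method needs $(1+o(1))\,m(\varepsilon)$ evaluations and that no deterministic first order method needs asymptotically fewer. Section 3.4 determines the optimal number of evaluations within a constant factor for every sequence $\{\delta_j\}$, and attains it by occasionally resetting $H_k$ to $H_0$. Neither algorithm uses $\{\delta_j\}$, $\varepsilon$, or any constant of the problem.

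All results are local and assume exact arithmetic, and we do not track how the constants depend on the conditioning. The results concern our rule for choosing the secant equations, not every rule admitted by Schnabel's theorem. They do not cover the PSB update.

## 2. Multiple secant equations with growing condition numbers

This section states the algorithm and establishes its local convergence. The iterations are grouped into cycles. Lemma 2.1 records a subspace property of the updates, Lemma 2.2 analyzes one cycle, and Theorem 2.3 joins the cycles together.

As in Schnabel [1983], the upper bounds do not require $g_k$ to be a gradient. We take $g_k=F(x_k)$ and let $\|\cdot\|$ denote the $l_2$ norm.

**Assumption A.** Let $\kappa\ge2$ and $\gamma,\eta>0$. On the open ball of radius $\eta$ about $x_*\in R^n$, the function $F$ is continuously differentiable and $\|F'(x)-F'(z)\|\le\gamma\|x-z\|$. Also $F(x_*)=0$, and the matrices $H_*=F'(x_*)$ and $H_0$ are symmetric with eigenvalues in $[1/\kappa,\kappa]$.

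A *constant* is a positive number depending only on $\kappa,\gamma,\eta$. The constants $C$ and $c$ may change from line to line. Let $U$ be the open ball about $x_*$ of radius $\min\{\eta,1/(\kappa\gamma)\}$. For $x,z\in U$, integration of $F'$ gives

$$\|F(z)-F(x)-H_*(z-x)\|\le\gamma\max\{\|x-x_*\|,\|z-x_*\|\}\,\|z-x\|, \tag{2.1}$$

$$\|x-x_*\|/(2\kappa)\le\|F(x)\|\le2\kappa\|x-x_*\|. \tag{2.2}$$

The *volume* of a list of vectors is the product of the distances of each vector from the span of its predecessors. It is the square root of their Gram determinant, so it does not depend on their order.

**Algorithm 2.1.** Choose either (1.2) or (1.3), and set $b=0$. For $k=0,1,\dots$, stopping if $g_k=0$, do the following.

1. Compute $s_k$ and $x_{k+1}$ from (1.1), and evaluate $g_{k+1}$. Set
$$d_k=\operatorname{dist}\big(s_k,\operatorname{span}\{s_b,\dots,s_{k-1}\}\big)/\|s_k\| .$$
2. If
$$d_b\cdots d_k\ge\|g_b\|^{1/4}\quad\text{and}\quad\|g_{k+1}\|>\|g_b\|^2, \tag{2.3}$$
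set $S_k=[s_k,\dots,s_b]$ and $Y_k=[y_k,\dots,y_b]$. Otherwise set $S_k=s_k$, $Y_k=y_k$, and $b=k+1$.
3. Let $L_k$ be the strictly lower triangular matrix for which $Y_k^TS_k+L_k$ is symmetric, and set
$$\tilde Y_k=Y_k+Y_k(S_k^TY_k)^{-1}L_k^T .$$
4. Obtain $H_{k+1}$ by applying the chosen update to $H_k$ with the pair $S_k,\tilde Y_k$.

Step 3 is the weighted symmetrization in Section 3.5 of Schnabel [1983]. It gives $\tilde Y_k^TS_k=Y_k^TS_k+L_k$ and leaves the first column unchanged, so $H_{k+1}s_k=y_k$ always holds. Discarding the stored steps when they become nearly dependent is due to Gay and Schnabel [1978]; for tests based on the Gram determinant see Burdakov and Kamandi [2018]. The important feature of (2.3) is that the tolerance is a power of $\|g_b\|$.

We call iteration $k$ *regular* if (2.3) holds, and *closing* otherwise. A *cycle* begins at an index $b$ and consists of zero or more regular iterations followed by one closing iteration. For a cycle beginning at $b$, and $k\ge b$, define

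$$K_k=\operatorname{span}\{s_b,\dots,s_{k-1}\},\quad V_k=\operatorname{span}\{y_b,\dots,y_{k-1}\},\quad W_k=\operatorname{span}\{g_b,\dots,g_k\}.$$

Then $g_k\in g_b+V_k$ and $W_k=V_k+\operatorname{span}\{g_b\}$. The next lemma is familiar for a single secant equation; see Gill and Leonard [2001].

**Lemma 2.1.** Let a cycle begin at $b$. For every $k\ge b$ for which the algorithm is defined, in this cycle or a later one,

$$\operatorname{range}(H_k-H_b)\subset W_k,\qquad H_bs_k\in W_k .$$

**Proof:** The first assertion implies the second, because $H_bs_k=-g_k-(H_k-H_b)s_k$. It is trivial for $k=b$. If both hold up to $k$, then the columns of $H_kS_k=H_bS_k+(H_k-H_b)S_k$ lie in $W_k$. The columns of $\tilde Y_k$ lie in $W_{k+1}$. By (1.2-3), the range of $H_{k+1}-H_k$ lies in the span of these two sets of columns. ■

For positive definite $H$, let $\chi(H)$ be the least $\chi\ge1$ such that $\chi^{-1}H_*\preceq H\preceq\chi H_*$. Thus $\chi(H_0)\le\kappa^2$.

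**Lemma 2.2.** Let Assumption A hold. There are constants $\mu_0<1/2$, $c_0$, and $C$ with the following property. Suppose a cycle begins at $b$ with $x_b\in U$, $\chi(H_b)\le2\kappa^2$, and $0<\mu=\|g_b\|\le\mu_0$. Put $\tau=\mu^{1/3}$. Then the cycle is well-defined, remains in $U$, and has $T\le C\ln(1/\mu)$ iterations, and

$$\|g_{b+T}\|\le\mu^{1+c_0}. \tag{2.4}$$

Furthermore:

(i) For each iteration $k$ of the cycle, $\|g_{k+1}\|\le C\|g_k\|$ and $\chi(H_{k+1})\le\chi(H_b)\exp(\mu^{1/4})$. Also $\tilde Y_k=\bar H_kS_k$ for a symmetric $\bar H_k$ with $\|\bar H_k-H_*\|\le\tau/\kappa$.

(ii) Suppose $k>b$ and iterations $b,\dots,k-1$ are regular. Then there is a matrix $\Delta$, of rank at most $k-b$ and norm at most $\tau$, such that $y_j=(H_*+\Delta)s_j$ for $b\le j<k$. Moreover

$$H_kK_k=V_k,\qquad \|(H_k-H_*)v\|\le\tau\|v\|\ \ (v\in K_k),\qquad \|g_k\|\le C\operatorname{dist}(g_b,V_{k-1}). \tag{2.5}$$

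**Proof:** Let $t=1/(2\kappa^2)$ and $\theta=1-t^2/2$. We prove (i) and (ii) by induction, together with

$$\|g_k\|\le C_1\theta^{k-b}\mu. \tag{2.6}$$

The constant $C_1\ge1$ is specified below and depends only on $\kappa$. We decrease $\mu_0$ as needed after fixing $C_1$.

Suppose iterations $b,\dots,k-1$ are regular and all assertions hold for them. The case $k=b$ is included, with $\Delta=0$. Then $\chi(H_k)\le4\kappa^2$, so $H_k$ and $H_k^{-1}$ are bounded in terms of $\kappa$.

*The distance from $g_b$ to $V_k$.* Put $A=H_*+\Delta$. For $b\le j<k$ the steps $s_b,\dots,s_j$ are independent, so Lemma 2.1 and a count of dimensions give $H_bK_{j+1}=W_j$. Since $AK_{j+1}=V_{j+1}$, the matrix $I-tAH_b^{-1}$ maps $g_b+V_j$ into $g_b+V_{j+1}$. The eigenvalues of $H_b^{-1/2}H_*H_b^{-1/2}$ lie in $[t,1/t]$, so $\|I-tH_b^{-1/2}AH_b^{-1/2}\|\le1-t^2+C\tau\le\theta$. Hence

$$\operatorname{dist}(g_b,V_k)\le\|(I-tAH_b^{-1})^{k-b}g_b\|\le C\theta^{k-b}\mu .$$

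Since $H_kK_k=V_k$ and $g_k\in g_b+V_k$, it follows that

$$d_k\|s_k\|=\operatorname{dist}(H_k^{-1}g_k,K_k)\le C\operatorname{dist}(g_b,V_k)\le C\theta^{k-b}\mu. \tag{2.7}$$

*The next residual.* By (2.2) and (2.6), $x_k$ and $x_{k+1}$ are within $C\mu$ of $x_*$. So they lie in $U$, and (2.1) gives $\|y_k-H_*s_k\|\le C\mu\|s_k\|\le\tau\|s_k\|$. Write

$$g_{k+1}=(y_k-H_*s_k)-(H_k-H_*)s_k ,$$

and split $s_k$ into its components in $K_k$ and $K_k^\perp$. This yields

$$\|g_{k+1}\|\le C(d_k+\tau)\|s_k\|. \tag{2.8}$$

In particular $\|g_{k+1}\|\le C\|g_k\|$. The constants in (2.7-8) depend only on $\kappa$, so

$$\|g_{k+1}\|\le C_2\big(\theta^{k-b}\mu+\tau\|g_k\|\big)$$

with $C_2\ge1$ independent of $C_1$. Taking $C_1=2C_2/\theta$ and $C_2\tau\le\theta/2$ proves (2.6) for $k+1$.

If iteration $k$ is regular, then $d_k\ge\mu^{1/4}\ge\tau$, and (2.7-8) give the last part of (2.5) for $k+1$. In that case also $\mu^2<C_1\theta^{k+1-b}\mu$. Thus, whether iteration $k$ is regular or closing,

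$$k+1-b\le C\ln(1/\mu). \tag{2.9}$$

*The symmetrization.* Steps 3 and 4 commute with a common scaling of the columns of $S_k$ and $Y_k$. We may therefore drop the subscript $k$ and assume that the $p$ columns of $S$ have unit length.

Their volume is at least $\mu^{1/4}$, for either type of iteration. The squared singular values of $S$ sum to $p$, so the product of the $p-1$ largest of these squares is at most $e$, by the inequality of the arithmetic and geometric means. With $S^\dagger=(S^TS)^{-1}S^T$ and $G=Y-H_*S$, we obtain

$$\|S^\dagger\|\le2\mu^{-1/4},\qquad \|G\|_F\le C\sqrt p\,\mu,\qquad \|L\|_F\le\|G^TS-S^TG\|_F\le Cp\mu .$$

The matrix $\Delta'=GS^\dagger$ has rank at most $p$ and satisfies $Y=(H_*+\Delta')S$. By (2.9) its norm is at most $\tau$. For a regular iteration it is the matrix required in (ii).

Write $A'=H_*+\Delta'$ and $S=QR$, where $Q$ has orthonormal columns. The symmetric part of $Q^TA'Q$ is at least $I/(2\kappa)$. Therefore $S^TY$ is nonsingular, and

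$$\|Y(S^TY)^{-1}\|=\|A'Q(Q^TA'Q)^{-1}R^{-T}\|\le C\mu^{-1/4}.$$

Consequently $X=(\tilde Y-H_*S)S^\dagger$ satisfies $\|X\|\le Cp\mu^{1/2}\le\tau/(3\kappa)$.

Let $P=SS^\dagger$. Since $S^T\tilde Y$ is symmetric, so is $PX$. Hence

$$\bar H=H_*+X+X^T-PX$$

is symmetric, $\bar HS=\tilde Y$, and $\|\bar H-H_*\|\le\tau/\kappa$. It follows that $\tilde Y^TS$ is positive definite and that the update is defined. Also $\tilde Y$ has full column rank, so it has the same range as $Y$. For a regular iteration, $H_{k+1}S=\tilde Y$ now gives the first two parts of (2.5) for $k+1$.

*The update.* In variables in which $\bar H=I$, the update (1.3) is

$$H_+=(I-\Pi)H(I-\Pi)+\Pi, \tag{2.10}$$

where $\Pi$ is the orthogonal projection onto the range of $S$. The update (1.2) satisfies the same identity with $H_+$ and $H$ replaced by their inverses. So, as in Fletcher [1970], an interval containing 1 and the eigenvalues of $H$ relative to $\bar H$ also contains those of $H_+$. Since $(1-\tau)H_*\preceq\bar H\preceq(1+\tau)H_*$, we get $\chi(H_{k+1})\le\chi(H_k)(1-\tau)^{-2}$. By (2.9), the product of these factors since iteration $b$ is at most $\exp(\mu^{1/4})$. This completes the induction, and (2.9) bounds $T$.

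*The end of the cycle.* If the second test in (2.3) fails at the closing iteration, then $\|g_{b+T}\|\le\mu^2$. Otherwise $d_b\cdots d_{b+T-1}<\mu^{1/4}$. Multiply the inequalities (2.8), using $d_k\ge\tau$ for the regular iterations and $\tau\le\mu^{1/4}$ for the closing one. This gives

$$\|g_{b+T}\|\le C_3^T\mu^{5/4}$$

with $C_3>1$. Choose $\omega\in(0,1)$ with $C_3^\omega\theta^{1-\omega}=1$. The corresponding weighted geometric mean of this bound and (2.6) gives $\|g_{b+T}\|\le C_1\mu^{1+\omega/4}$. Thus (2.4) holds with $c_0=\omega/8$. ■

For a run of the algorithm, let $N(\varepsilon)$ be the least $k$ with $\|g_k\|\le\varepsilon$.

**Theorem 2.3.** Let Assumption A hold. There is a constant $\varepsilon_0$ such that, if $\|x_0-x_*\|\le\varepsilon_0$, then Algorithm 2.1 is well-defined and Lemma 2.2 applies to every cycle. For $\varepsilon<1$, the cycles beginning with $\|g_b\|>\varepsilon$ have total length at most $C\ln(1/\varepsilon)$, so $N(\varepsilon)\le C\ln(1/\varepsilon)$. The iterates either terminate at $x_*$ or converge to it q-superlinearly.

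**Proof:** We use only that $x_0\in U$ and that $\|g_0\|$ is below a suitable constant. Choose this constant at most $\mu_0$ and so small that

$$\sum_{i\ge0}\|g_0\|^{(1+c_0)^i/4}\le\ln2 .$$

By induction, (2.4) and Lemma 2.2(i) give $\chi(H_b)\le2\kappa^2$ at the beginning of every cycle. The numbers $\ln(1/\|g_b\|)$ grow at least geometrically from cycle to cycle, which proves the bound on the total length.

The last assertion follows from the argument of Broyden, Dennis, and Moré [1973]. Use variables in which $H_*=I$. Let $B_k=H_k-I$ for DFP and $B_k=H_k^{-1}-I$ for BFGS, and let $P_k$ project orthogonally onto the range of $S_k$. Write the update using an orthonormal basis of that range. Lemma 2.2(i) and (2.10) then give

$$B_{k+1}=(I-P_k)B_k(I-P_k)+O(\tau_k),$$

where $\tau_k$ is the value of $\tau$ for the cycle containing $k$. Each cycle contributes at most $C\mu^{1/3}\ln(1/\mu)$ to $\sum\tau_k$, so this sum is finite. Moreover,

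$$\|B_{k+1}\|_F^2\le\|B_k\|_F^2-\|B_kP_k\|_F^2+O(\tau_k),$$

where the last term may depend on $n$. Hence $B_kP_k\to0$. Since $P_ks_k=s_k$ and $H_k$ is bounded, $\|(H_k-I)s_k\|=o(\|s_k\|)$ for either update. Now (2.1) gives $\|g_{k+1}\|=o(\|g_k\|)$, and (2.2) finishes the proof. ■

The constant $\varepsilon_0$ is fixed from now on.

## 3. Optimal rates for unconstrained optimization

We now relate the speed of Algorithm 2.1 to the singular values in (1.4). Sections 3.1 and 3.2 prove the upper bound. Sections 3.3 and 3.4 compare multiple secant methods with arbitrary deterministic methods that use function values and gradients.

### 3.1. A determinant inequality for the generalized DFP and BFGS updates

For $\lambda>0$ and $E\in R^{n\times n}$, define

$$D_\lambda(E)=\prod_{j}\max\{1,\sigma_j(E)/\lambda\}=\max_{0\le i\le n}\lambda^{-i}\sigma_1(E)\cdots\sigma_i(E).$$

Then $D_\lambda(E)\ge1$, and the images under $E$ of any $i$ orthonormal vectors have volume at most $\lambda^iD_\lambda(E)$.

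**Lemma 3.1.** If $X$ has rank at most $p$, then $D_\lambda(E+X)\le(1+\|X\|/\lambda)^pD_\lambda(E)$.

**Proof:** By the singular value decomposition of $X$, it suffices to take $p=1$. The product $\sigma_1(E)\cdots\sigma_i(E)$ is the maximum of $|\det(Q_1^TEQ_2)|$ over $n\times i$ matrices $Q_1,Q_2$ with orthonormal columns. Let $B=Q_1^TEQ_2$ and $Q_1^TXQ_2=uv^T$. Then

$$\det(B+uv^T)=\det B+v^T\operatorname{adj}(B)\,u .$$

Here $|\det B|\le\lambda^iD_\lambda(E)$, $\|\operatorname{adj}B\|=\sigma_1(B)\cdots\sigma_{i-1}(B)\le\lambda^{i-1}D_\lambda(E)$, and $\|u\|\|v\|\le\|X\|$. ■

The next proof bounds a residual by a product of distances, as Moret [1997] did for GMRES. The additional point is that the singular values spent in this product are absent from the error of the updated matrix. This lets the estimate continue from one cycle to the next.

**Theorem 3.2.** Let the hypotheses of Theorem 2.3 hold. There is a constant $C_0\ge1$ with the following property. If a cycle begins at $b$, if $\|g_b\|^{1/3}\le\lambda\le1$, and if iterations $b,\dots,k-1$ meet $J\ge1$ cycles, then

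$$\|g_k\|\le(C_0\lambda)^{k-b}\,\lambda^{-5J}\,D_\lambda(H_b-H_*)\,\|g_b\|. \tag{3.1}$$

**Proof:** Express the computed sequences in the variables $(\kappa H_*)^{1/2}x$. Then $H_*$ becomes $I/\kappa$. No singular value of $H_b-H_*$ increases, because $\kappa H_*\succeq I$. Lengths change by bounded factors, so Lemmas 2.1 and 2.2 remain valid with additional constant factors in the norm estimates.

Write $D=D_\lambda$, $E_k=H_k-H_*$, and $\Psi_k=\|g_k\|D(E_k)$. It is enough to show, for a single cycle of length $T$, that

$$\Psi_k\le(C\lambda)^{k-b}\lambda^{-5}\Psi_b,\qquad b<k\le b+T. \tag{3.2}$$

Indeed, $\tau\le\lambda$ in all later cycles as well, so these inequalities can be multiplied, and $D(E_k)\ge1$.

First suppose that iterations $b,\dots,k-1$ are regular, and put $p=k-b\ge1$. Take $\Delta$ from Lemma 2.2(ii), and let $A=H_*+\Delta$ and $E=H_b-A$. Let $q_b,\dots,q_{k-1}$ be obtained by orthonormalizing $s_b,\dots,s_{k-1}$ in order. We have $Aq_j\in W_{j+1}$, and $H_bq_j\in W_j$ by Lemma 2.1. Thus

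$$Eq_j\in W_{j+1},\qquad h_j:=\operatorname{dist}(Aq_j,W_j)=\operatorname{dist}(Eq_j,W_j).$$

Let $h=h_b\cdots h_{k-2}$, with $h=1$ if $p=1$.

Since $g_b,Aq_b,\dots,Aq_{j-1}$ span $W_j$, the volume of $g_b,Aq_b,\dots,Aq_{k-2}$ is $h\|g_b\|$. Listing $g_b$ last shows that this volume is at least $(2\kappa)^{-(p-1)}\operatorname{dist}(g_b,V_{k-1})$. By (2.5),

$$\|g_k\|\le C^ph\|g_b\|. \tag{3.3}$$

Let $P_W$ and $P_V$ be the orthogonal projections onto $W_k$ and $V_k$, and set $Z=(I-P_W)E$. This matrix vanishes on $K_k$. Hence its right singular vectors $v_1,\dots,v_i$ with singular values above $\lambda$ are orthogonal to $K_k$. Consider the vectors

$$Eq_b,\dots,Eq_{k-2},\ Ev_1,\dots,Ev_i .$$

The first $p-1$ lie in $W_k$. Their volume is at least $h$, because the predecessors of $Eq_j$ lie in $W_j$. The projections of the remaining vectors onto $W_k^\perp$ have volume $\lambda^iD(Z)$. The whole list therefore has volume at least $h\lambda^iD(Z)$. It is the image under $E$ of an orthonormal list, so

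$$hD(Z)\le\lambda^{p-1}D(E)\le C^p\lambda^{p-1}D(E_b). \tag{3.4}$$

The last inequality uses Lemma 3.1, $E=E_b-\Delta$, and $\tau\le\lambda$.

Next we compare $E_k$ with $Z$. Lemma 2.1 gives $(I-P_W)E_k=(I-P_W)E_b$, and so

$$E_k=Z+(I-P_W)\Delta+P_VE_k+(P_W-P_V)E_k .$$

Every $v\in V_k$ has the form $H_ku$ with $u\in K_k$. Since $H_*$ is now a multiple of the identity, $E_kv=H_kE_ku$, and (2.5) gives $\|E_kv\|\le C\tau\|v\|$. By symmetry, $\|P_VE_k\|\le C\tau$.

The second and third terms in the decomposition therefore have rank at most $p$ and norm at most $C\lambda$. The fourth has rank at most one and bounded norm. Lemma 3.1 yields $D(E_k)\le C^p\lambda^{-1}D(Z)$. Together with (3.3-4), this proves

$$\Psi_k\le C^p\lambda^{p-2}\Psi_b .$$

This inequality is also true for $p=0$.

A closing iteration multiplies $\|g_k\|$ by at most $C$ and changes $H_k$ by a bounded matrix of rank at most two. It therefore multiplies $\Psi_k$ by at most $C\lambda^{-2}$. This proves (3.2). ■

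### 3.2. The rate of superlinear convergence

Fix a constant $\lambda_0\le1/\kappa$ so small that, for $0<\lambda\le\lambda_0$ and all $k$,

$$C_0\lambda\le\lambda^{1/2},\qquad 1+\|H_k-H_0\|/\lambda\le\lambda^{-2}.$$

**Theorem 3.3.** Let Assumption A and (1.4) hold, and let $\|x_0-x_*\|\le\varepsilon_0$. For every $m$ with $0<\delta_m\le\lambda_0$, Algorithm 2.1 satisfies

$$N(C_0^m\delta_1\cdots\delta_m)\le m+5N(\delta_m^6)+C\ln(2m). \tag{3.5}$$

In particular, the left side is at most $m+C\ln(m/\delta_m)$.

**Proof:** Put $\lambda=\delta_m$ and $\varepsilon=C_0^m\delta_1\cdots\delta_m$, so that $\varepsilon\ge\lambda^m$. Let $b$ be the first index at which a cycle begins with $\|g_b\|\le\lambda^3$. An index at which the algorithm stops counts as such a beginning.

Every $j<b$ belongs to a cycle whose initial residual exceeds $\lambda^3$. By the second test in (2.3), $\|g_j\|>\lambda^6$. Hence $b\le N(\lambda^6)$.

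By Lemma 2.1, $H_b-H_0$ has rank at most $b+1$. Lemma 3.1 and (1.4) give

$$D_\lambda(H_b-H_*)\le\lambda^{-2(b+1)}\lambda^{-m}\delta_1\cdots\delta_m .$$

Let $k=N(\varepsilon)-1$. We may assume $k>b+m$. Since $\|g_k\|>\varepsilon$, (3.1) implies

$$1<(C_0\lambda)^{k-b-m}\lambda^{-5J-2(b+1)} ,$$

and therefore $k-b-m<10J+4(b+1)$.

Each of the $J$ cycles begins with a residual above $\varepsilon\ge\lambda^m$. By (2.4), $3(1+c_0)^{J-1}<m$, so $J\le C\ln(2m)$. This proves (3.5). The last assertion follows from Theorem 2.3. ■

### 3.3. Optimality of the leading constant

Fix $\kappa,\gamma,\eta$ and $\{\delta_j\}$. An *admissible problem* consists of a differentiable $f:R^n\to R$, a point $x_0$, and a matrix $H_0$, such that $F=\nabla f$ satisfies Assumption A, $\|x_0-x_*\|\le\varepsilon_0$, and (1.4) holds.

A *deterministic first order method* chooses each evaluation point as an arbitrary function of the values of $f$ and $\nabla f$ at the earlier points. It may know $n$, $x_0$, $H_0$, $\varepsilon$, and all the fixed parameters. Its *cost* is the number of evaluations up to and including the first at which $\|\nabla f\|\le\varepsilon$. Thus the cost of Algorithm 2.1 is $N(\varepsilon)+1$.

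In each dimension, take the least worst-case cost that any such method achieves on admissible problems. Let $\operatorname{Opt}(\varepsilon)$ be the supremum of these costs over all dimensions.

Our lower bounds use the following form of the adversary construction for linear equations; compare Nemirovsky [1992]. We identify $R^d$ with the span of the first $d$ coordinate vectors.

**Lemma 3.4.** Let $n\ge2k$, $\beta>0$, and $t_1,\dots,t_{k-1}\in(0,1/4]$. Let $A$ be symmetric with $I/2\preceq A\preceq2I$. Suppose that $v_1,\dots,v_k\in R^n$ are presented one at a time. One can choose $u_j\in R^{2k}$, after seeing $v_j$, so that the $u_j$ are orthonormal in the inner product defined by $A$ and so that

$$w=\beta Au_1,\qquad \Gamma=A\sum_{j<k}t_j\big(u_ju_{j+1}^T+u_{j+1}u_j^T\big)A$$

have the following properties. The vectors $w$ and $\Gamma v_j$ are determined once $u_j$ has been chosen. The vector $\xi=(A+\Gamma)^{-1}w$ satisfies

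$$\|\xi\|\le3\beta,\qquad \|v_j-\xi\|\ge\tfrac12\beta\,t_1\cdots t_{k-1}\quad(j=1,\dots,k).$$

Also $\|\Gamma\|\le4\max t_j$, and $\Gamma=0$ if $k=1$.

**Proof:** Choose $u_j$ of unit $A$-norm and $A$-orthogonal to $v_1,\dots,v_j$ and $u_1,\dots,u_{j-1}$. This imposes at most $2k-1$ linear conditions. Since $u_i^TAv_j=0$ for $i\ge j$, the vector $\Gamma v_j$ involves only $u_1,\dots,u_j$.

Let $B$ be the symmetric tridiagonal $k\times k$ matrix with unit diagonal and off-diagonal entries $t_j$. Then $\|B-I\|\le2\max t_j\le1/2$. This gives the bound on $\Gamma$ and shows that $A+\Gamma$ is positive definite.

We have $\xi=\beta[u_1,\dots,u_k]B^{-1}e_1$, so $\|\xi\|\le2\sqrt2\,\beta$. Cramer's rule and Hadamard's inequality $\det B\le1$ give

$$|u_k^TA(\xi-v_j)|=|u_k^TA\xi|=\beta t_1\cdots t_{k-1}/\det B\ge\beta t_1\cdots t_{k-1}.$$

Finally $\|Au_k\|\le\sqrt2$. ■

**Theorem 3.5.** Suppose that $\delta_j>0$ for all $j$, that $\delta_j\to0$, and that

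$$\ln(1/\delta_{2j})\le j^{o(1)}\ln(1/\delta_j)\qquad(j\to\infty). \tag{3.6}$$

Then, as $\varepsilon\to0$, both $\operatorname{Opt}(\varepsilon)$ and the worst-case cost of Algorithm 2.1 over all admissible problems equal $(1+o(1))\,m(\varepsilon)$.

**Proof:** Write $\pi_m=\delta_1\cdots\delta_m$, and fix $\zeta\in(0,1/10)$. The terms $o(1)$ and $O(1)$ in this proof may depend on $\{\delta_j\}$ and $\zeta$.

*Upper bound.* Let $N_m$ be the supremum of $N(C_0^m\pi_m)$ over admissible problems. It is finite by Theorem 2.3. Put $m'=\lceil\zeta m\rceil$. Applying (3.6) a fixed number of times gives, for large $m$,

$$\ln\frac1{C_0^{m'}\pi_{m'}}\ge\frac{\zeta m}4\ln\frac1{\delta_{\lceil\zeta m/2\rceil}}-O(1)\ge m^{1-o(1)}\ln\frac1{\delta_m}\ge6\ln\frac1{\delta_m}.$$

So (3.5) implies $N_m\le m+5N_{m'}+C\ln(2m)$ for large $m$. By induction $N_m/m$ is bounded, and its upper limit $\ell$ satisfies $\ell\le1+5\zeta\ell$. As $\zeta$ is arbitrary, $\ell\le1$.

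Now let $m=m(\varepsilon)$, which tends to infinity, and $m''=\lceil(1+\zeta)m\rceil$. For small $\varepsilon$,

$$C_0^{m''}\pi_{m''}\le C_0^{m''}\delta_m^{\zeta m}\,\varepsilon\le\varepsilon .$$

Hence $N(\varepsilon)\le N_{m''}\le(1+\zeta+o(1))m$.

*Lower bound.* Let $k=\lfloor(1-\zeta)m\rfloor$, $n=2k$, $x_0=0$, and $H_0=I$. Apply Lemma 3.4 to the first $k$ evaluation points of a given method, with

$$A=I,\qquad \beta=\varepsilon_0/3,\qquad t_j=\tfrac12\min\{\delta_{j+1},\tfrac12\}.$$

Answer according to $f(x)=\frac12x^T(I+\Gamma)x-w^Tx$. The lemma shows that each answer is determined when it is needed.

The terms of $\Gamma$ with index below $j$ sum to a matrix of rank at most $j$, and the remaining terms sum to a matrix of norm at most $2t_j$. Thus $\sigma_{j+1}(\Gamma)\le\delta_{j+1}$. Also $\|\Gamma\|\le\min\{\delta_1,1/2\}$, so the problem is admissible.

At each of the $k$ points,

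$$\|\nabla f\|\ge\tfrac14\beta\,t_1\cdots t_{k-1}\ge2^{-k-O(1)}\pi_k .$$

On the other hand, $\varepsilon<\pi_{m-1}\le\pi_k\delta_k^{m-1-k}$. Since $\delta_k\to0$ and $m-1-k\ge\zeta m-1$, all $k$ gradient norms exceed $\varepsilon$ when $\varepsilon$ is small. Therefore $\operatorname{Opt}(\varepsilon)\ge(1-\zeta)m$. Let $\zeta\to0$ in both bounds. ■

**Example 3.1.** For each $\alpha>0$, Theorem 3.5 gives the following optimal costs:

$$\delta_j=j^{-\alpha}:\quad (1+o(1))\,\frac{\ln(1/\varepsilon)}{\alpha\ln\ln(1/\varepsilon)},$$

$$\delta_j=\exp(-j^\alpha):\quad(1+o(1))\big((\alpha+1)\ln(1/\varepsilon)\big)^{1/(\alpha+1)} .$$

A rate $(C/k)^{k/2}$ guarantees only $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations. The first cost improves on this by the factor $2\alpha$ when $\alpha>1/2$. It also covers $\alpha\le1/2$, where $\|H_0-H_*\|_F$ need not be bounded as $n$ grows. The second cost improves on it by an unbounded factor.

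### 3.4. Arbitrary sequences of singular values

Some restriction on $\{\delta_j\}$ is needed in Theorem 3.5. If the sequence is eventually zero, then $m(\varepsilon)$ is bounded, whereas we shall see that $\operatorname{Opt}(\varepsilon)$ is not. To describe the general case, define for $0<\varepsilon<1/2$

$$\nu(\varepsilon)=\min\big\{j\ge4:\ \min\{\delta_j,\tfrac12\}^{\,j}\le\varepsilon\big\},\qquad M(\varepsilon)=\nu(\varepsilon)+M\big(\varepsilon^{1/\nu(\varepsilon)}\big),$$

and put $M(\varepsilon)=0$ for $\varepsilon\ge1/2$. The function $\nu$ is nonincreasing, and $\nu(\varepsilon)\le4+\log_2(1/\varepsilon)$.

Unwinding the recursion gives numbers $1>\rho_0\ge1/2>\rho_1>\dots>\rho_l=\varepsilon$ and nondecreasing integers $\nu_i=\nu(\rho_{i+1})$ such that

$$\rho_{i+1}=\rho_i^{\nu_i},\qquad \min\{\delta_{\nu_i},\tfrac12\}\le\rho_i,\qquad M(\varepsilon)=\sum_{i<l}\nu_i. \tag{3.7}$$

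The following variant occasionally removes the errors that old secant equations have left in $H_k$.

**Algorithm 3.1.** Set $a=0$ and run Algorithm 2.1 with one addition. Whenever a cycle is about to begin at an index $k>a$ and

$$\|g_k\|\le\|g_a\|^{\sqrt{k-a}}, \tag{3.8}$$

replace $H_k$ by $H_0$ and set $a=k$.

We do not claim q-superlinear convergence for this variant. The lower bound in the next theorem modifies the function on nested neighborhoods of the solution, in the spirit of the scalar argument of Brent, Winograd, and Wolfe [1973].

**Theorem 3.6.** There are constants $c$ and $C$, independent of $\{\delta_j\}$, such that for every nonincreasing nonnegative sequence $\{\delta_j\}$ and every $\varepsilon\in(0,1/2)$,

$$c\,M(\varepsilon)\le\operatorname{Opt}(\varepsilon)\le C\,M(\varepsilon).$$

Algorithm 3.1 has cost at most $CM(\varepsilon)$ on every admissible problem. The lower bound holds in each dimension $n\ge\nu(\varepsilon)-2$.

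**Proof:** *Upper bound.* Call the iterations from one value of $a$ to the next an *epoch*. Each epoch is an initial part of a run of Algorithm 2.1 from $x_a\in U$ and $H_0$, with $\|g_a\|\le\|g_0\|$. Theorems 2.3 and 3.2 therefore apply to it. We first prove the following claim, for a constant $C_4\ge1$.

*Claim.* Suppose an epoch begins at $a$, that $\|g_a\|\le\rho<1$ and $\min\{\delta_\nu,1/2\}\le\rho$, and that $t\ge\nu\ge4$. If a cycle of this epoch begins with $\|g_b\|>\rho^t$, then the following cycle begins no later than $a+C_4t$.

To see this, put $\lambda=\rho^{1/3}$. If $\lambda>\lambda_0$, Theorem 2.3 bounds the elapsed number of iterations by $Ct\ln(1/\rho)\le3Ct\ln(1/\lambda_0)$.

If $\lambda\le\lambda_0$, then $\delta_\nu\le\lambda$, and so $D_\lambda(H_0-H_*)\le(\kappa/\lambda)^\nu\le\lambda^{-2\nu}$. Let $k$ be the closing iteration of the cycle; we may assume $k>a$. By (2.3), $\|g_k\|>\rho^{2t}$. Hence (3.1) gives

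$$\lambda^{6t}<\lambda^{(k-a)/2-5J-2\nu}.$$

By (2.4), $(1+c_0)^{J-1}<t$. Thus $k-a\le Ct$, which proves the claim.

Now consider the epochs that begin before $N(\varepsilon)$. Assign such an epoch to class $i$ if $\rho_{i+1}<\|g_a\|\le\rho_i$.

Suppose an epoch of class $i$ is not the last of its class. All its cycles begin with residuals above $\rho_{i+1}$. By (3.7) and the claim, its length satisfies $T\le C_4\nu_i$. By (2.4) and (3.8), it multiplies $\ln(1/\|g_a\|)$ by at least

$$\max\{1+c_0,\sqrt T\}\ge(T+2)^c .$$

The product of these factors over all such epochs of class $i$ is at most $\nu_i$, so $\sum\ln(T+2)\le C\ln\nu_i$. Since $T/\ln(T+2)$ is increasing,

$$\sum T\le\frac{C_4\nu_i}{\ln(C_4\nu_i+2)}\sum\ln(T+2)\le C\nu_i .$$

Next take the last epoch of a class $i\le l-2$. The claim applies with $\rho=\|g_a\|$, $\nu=\nu_{i+1}$, and $t=\max\{\nu_{i+1},C_4\}$. Suppose some cycle of this epoch began with $\|g_b\|\le\rho^t$. The first such cycle would have $0<b-a\le C_4t\le t^2$. Then (3.8) would hold at $b$, and the epoch would already have ended. Thus all its cycles begin above $\rho^t$, and its length is at most $C_4t\le C\nu_{i+1}$.

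Finally take the last epoch of class $l-1$. Its cycles that begin before $N(\varepsilon)$ have initial residuals above $\varepsilon=\rho_{l-1}^{\nu_{l-1}}$. By the claim, their total length is at most $C_4\nu_{l-1}$. Adding the three kinds of contributions gives $N(\varepsilon)\le C\sum\nu_i=CM(\varepsilon)$.

*Lower bound.* Let $\bar\rho\le1/64$ be a small constant. Put $r_i=\min\{\rho_i,\bar\rho\}$, and let $k_i$ be the largest integer with $r_i^{2k_i+2}\ge\rho_{i+1}$. Then $2k_i+2\le\nu_i$. Call $i$ *active* if $k_i\ge1$.

If $i$ is active, then $\rho_{i+1}\le\bar\rho^4$. Every later index $j$ then has $r_j=\rho_j$ and $k_j=\lfloor\nu_j/2\rfloor-1\ge\nu_j/5$. So the active indices form a final segment, on which $k_i$ is nondecreasing and $r_{i+1}\le r_i^4$.

For the first active index we also have $\nu_i\le Ck_i$. This is clear if $r_i=\rho_i$. Otherwise it follows from $\rho_{i+1}>\bar\rho^{\,2k_i+4}$ and $\nu_i\le4+\log_2(1/\rho_{i+1})$. The inactive indices have $\rho_{i+1}>\bar\rho^4$, so both their number and their values of $\nu_i$ are bounded by constants. Hence

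$$M(\varepsilon)\le C\Big(1+\sum_{i\ \rm active}k_i\Big). \tag{3.9}$$

It remains to construct, for a given method, an admissible problem on which the first $\sum_{i\ \rm active}k_i$ evaluations all have gradient norm above $\varepsilon$.

Take $x_0=0$ and $H_0=I$, and start with $f(x)=\frac12\|x\|^2$. We modify $f$ once for each active $i$, in increasing order. Before stage $i$, with $r=r_i$, the following conditions will hold.

(a) On the ball of radius $r$ about its minimizer $z$, the function $f$ is quadratic. Its Hessian $A$ there satisfies $I/2\preceq A\preceq2I$, and $A-I$ has range in $R^{2k_i}$.

(b) All earlier evaluation points are at distance at least $3r$ from $z$.

Fix a smooth $\phi:R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. Apply Lemma 3.4, with $k=k_i$, $\beta=r^3$, and $t_j=r^2$, to the displacements $v=x-z$ of the next $k_i$ evaluation points. Add to $f$ the function

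$$\psi_i(x)=\phi(\|v\|^2/r^2)\,\big(\tfrac12v^T\Gamma_iv-w_i^Tv\big).$$

The value and gradient of $\psi_i$ at $x$ depend on $\Gamma_i$ only through $\Gamma_iv$, so the answers can be given in order. By (b), no earlier answer changes.

We have $\|\Gamma_i\|\le4r^2$ and $\|w_i\|\le2r^3$. The product rule therefore bounds the operator norms of the second and third derivatives of $\psi_i$ by $Cr^2$ and $Cr$, independently of $n$. Choose $\bar\rho$ so that these bounds, summed over all stages, are at most $1/2$ and $\gamma$, and so that $3\sum r_i^3\le\varepsilon_0$. Then every function in the construction has a $\gamma$-Lipschitz Hessian with eigenvalues in $[1/2,3/2]$.

The new function is quadratic on the ball of radius $r/2$ about $z$, with Hessian $A+\Gamma_i$. Its minimizer is $z+\xi$, where $\|\xi\|\le3r^3$. That ball contains the ball of radius $\rho_{i+1}\le r^4$ about $z+\xi$. The range of $\Gamma_i$ lies in $AR^{2k_i}=R^{2k_i}$. The new evaluation points are at distance at least

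$$\tfrac12r^{2k_i+1}\ge3r^{2k_i+2}\ge3\rho_{i+1}$$

from $z+\xi$, and the earlier ones are at distance at least $3r-3r^3\ge3\rho_{i+1}$. Thus (a) and (b) persist.

After the last stage, all evaluation points are at distance at least $3\varepsilon$ from the minimizer $x_*$. Their gradient norms are therefore at least $3\varepsilon/2$. Also $\|x_0-x_*\|\le\varepsilon_0$.

It remains to check (1.4) for $H_*-H_0=\sum\Gamma_i$. Fix $j$. The terms with $2k_i<j$ have range in $R^{j-1}$, so their sum has rank less than $j$. If all other terms vanish, then $\sigma_j(H_*-H_0)=0$. Otherwise let $i$ be the first index with $2k_i\ge j$ and $\Gamma_i\ne0$. Then $k_i\ge2$, so $\nu_i\ge6$. The minimality of $\nu_i$ gives

$$\delta_{\nu_i-1}>\rho_i^{\nu_i/(\nu_i-1)}\ge r_i^{3/2}.$$

Since $j\le\nu_i-2$,

$$\sigma_j(H_*-H_0)\le\sum_{i'\ge i}4r_{i'}^2\le8r_i^2\le r_i^{3/2}<\delta_j .$$

The problem is therefore admissible. The construction needs only $n\ge\max_i 2k_i$, which holds when $n\ge\nu(\varepsilon)-2$. Inequality (3.9) completes the proof. ■

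**Example 3.2.** Let $r\ge3$ and $\delta_r>0=\delta_{r+1}$, so that $H_0-H_*$ has rank at most $r$. Then $\nu(\varepsilon)=r+1$ for all small $\varepsilon$, and

$$M(\varepsilon)=(1+o(1))\,\frac{r+1}{\ln(r+1)}\,\ln\ln(1/\varepsilon).$$

Counts of order $(n/\ln n)\ln\ln(1/\varepsilon)$ go back to Brent [1973]. Theorem 3.6 shows that Algorithm 3.1 replaces the dimension by the rank of the initial error, without knowing that rank or the subspace involved. No deterministic first order method improves on this by more than a constant factor.

## 4. References

R. P. Brent [1973], "Some efficient algorithms for solving systems of nonlinear equations", *SIAM Journal on Numerical Analysis* 10, pp. 327-344.

R. P. Brent, S. Winograd, and P. Wolfe [1973], "Optimal iterative processes for root-finding", *Numerische Mathematik* 20, pp. 327-341.

C. G. Broyden, J. E. Dennis Jr., and J. J. Moré [1973], "On the local and superlinear convergence of quasi-Newton methods", *Journal of the Institute of Mathematics and its Applications* 12, pp. 223-246.

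O. Burdakov and A. Kamandi [2018], "Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations", *Applied Mathematics and Computation* 338, pp. 421-431.

R. Fletcher [1970], "A new approach to variable metric algorithms", *Computer Journal* 13, pp. 317-322.

W. Gao and D. Goldfarb [2018], "Block BFGS methods", *SIAM Journal on Optimization* 28, pp. 1205-1231.

D. M. Gay and R. B. Schnabel [1978], "Solving systems of nonlinear equations by Broyden's method with projected updates", in *Nonlinear Programming 3*, Academic Press, New York, pp. 245-281.

P. E. Gill and M. W. Leonard [2001], "Reduced-Hessian quasi-Newton methods for unconstrained optimization", *SIAM Journal on Optimization* 12, pp. 209-237.

A. Griewank [1987], "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces", *SIAM Journal on Numerical Analysis* 24, pp. 684-705.

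A. Griewank, S. Schlenkrich, and A. Walther [2006], "A quasi-Newton method with optimal r-order without independence assumption", Matheon preprint, Berlin.

Q. Jin, R. Jiang, and A. Mokhtari [2024], "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search", *Advances in Neural Information Processing Systems* 37.

Q. Jin and A. Mokhtari [2023], "Non-asymptotic superlinear convergence of standard quasi-Newton methods", *Mathematical Programming* 200, pp. 425-473.

M. Lee and Y. Sun [2025], "Advancing multi-secant quasi-Newton methods for general convex functions", arXiv:2504.07330.

J. M. Martínez [1978], "On the order of convergence of Broyden-Gay-Schnabel's method", *Commentationes Mathematicae Universitatis Carolinae* 19, pp. 107-118.

I. Moret [1997], "A note on the superlinear convergence of GMRES", *SIAM Journal on Numerical Analysis* 34, pp. 513-516.

A. S. Nemirovsky [1992], "Information-based complexity of linear operator equations", *Journal of Complexity* 8, pp. 153-175.

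A. Rodomanov and Yu. Nesterov [2021], "New results on superlinear convergence of classical quasi-Newton methods", *Journal of Optimization Theory and Applications* 188, pp. 744-769.

R. B. Schnabel [1983], "Quasi-Newton methods using multiple secant equations", Technical Report CU-CS-247-83, Department of Computer Science, University of Colorado at Boulder.

D. Scieur, L. Liu, T. Pumir, and N. Boumal [2021], "Generalization of quasi-Newton methods: application to robust symmetric multisecant updates", *Proceedings of AISTATS 2021*; arXiv:2011.03358.

R. Winther [1980], "Some superlinear convergence results for the conjugate gradient method", *SIAM Journal on Numerical Analysis* 17, pp. 14-17.
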